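# How many clusters does a normalized random measure need to learn every discrete distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized random measures with independent increments (NRMIs) are discrete priors, and they are generally expected to be consistent for discrete data. We determine how far this is true for homogeneous NRMIs with a nonincreasing Lévy density. If the prior number of clusters grows at least like $\log n\log\log n$, the posterior is consistent at every discrete distribution, and no slower growth is enough. Below this threshold there is an exact trade-off. Growth of order at least $\log n(\log\log n)^\gamma$, $0\le\gamma\le1$, guarantees consistency at $P_0$ if and only if a sample from $P_0$ has $o(n/(\log n)^{1-\gamma})$ distinct values. For each $\gamma$, one explicit completely monotone Lévy density fails at all the remaining discrete distributions. We also extend the known consistency theorem for non-homogeneous NRMIs. Finally, we construct an NRMI and a discrete distribution for which the posterior converges almost surely to the prior guess, even when 99% of the observations coincide.

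## 1 Introduction

An NRMI is obtained by dividing a completely random measure by its total mass (Regazzini et al., 2003). The class contains the Dirichlet process (Ferguson, 1973), the normalized stable process (Kingman, 1975) and the normalized generalized gamma process (Lijoi et al., 2007). It supplies priors for the model

$$X_1,\dots,X_n\mid P\overset{iid}{\sim}P,\qquad P\sim\text{NRMI}.\tag{1.1}$$

The posterior in (1.1) is often inconsistent when the true distribution $P_0$ is continuous. The usual reply is that a discrete prior is meant for discrete data. Zhang and Hu (2022, Theorem 5) support this reply by proving consistency at every discrete $P_0$. Their assumption, however, forces the Lévy density to be both monotone and regularly varying (see Remark 7). This suggests two questions.

(i) Is an NRMI consistent at every discrete $P_0$ when its Lévy density is merely nonincreasing?

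(ii) If not, which features of the prior and of $P_0$ decide the matter, and how badly can the posterior fail?

Earlier results for discrete priors with a non-atomic base measure point to a positive answer to (i). James (2008) and Franssen and van der Vaart (2022) treat the Pitman–Yor process. Jang et al. (2010) characterize consistency of species sampling priors under conditions on the predictive probabilities, which are hard to read off a Lévy density. De Blasi et al. (2013) obtain consistency at discrete distributions for Gibbs-type priors under mild conditions. The only homogeneous NRMIs of Gibbs type, however, are the normalized generalized gamma processes and their limiting cases (Lijoi et al., 2008). For that family, Catalano and Lavenant (2023) find the rate at which the posterior merges with a Dirichlet posterior.

The closest negative results are those of Freedman (1963) and Freedman and Diaconis (1983), for priors on the distributions over the integers, including mixtures of tail-free or Dirichlet priors. We owe to them the idea that rare observations can steer a posterior to the wrong part of the prior. Entropy conditions also go back to Freedman (1963). Convergence of the posterior to the prior guess is known for continuous $P_0$ (De Blasi et al., 2013; Linero, 2026).

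We show that the answer to (i) is no, and that a sharp guarantee can be given in terms of the number of clusters produced by the prior. The critical order is $\log n\log\log n$, strictly between the orders $\log n$ and $n^\sigma$ of the generalized gamma family. For slower growth we identify exactly the distributions at which consistency is still guaranteed. Distributions of finite entropy are always among them. Outside this range the failure can be complete: the posterior can converge to the prior guess along the whole sequence of sample sizes.

Section 2 recalls NRMIs and their posteriors. Section 3 gives the consistency theorems and some examples. Section 4 shows that the conditions are sharp and presents the example of total inconsistency. Section 5 is a discussion. The longer proofs are in the supplementary materials (Section 6).

## 2 Normalized random measures with independent increments

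### 2.1 Construction and the number of clusters

Let $\mathbb X$ be a Polish space and $H$ a non-atomic probability measure on it. Let $(s_i,x_i)$ be the points of a Poisson process on $(0,\infty)\times\mathbb X$ with intensity $\nu(ds,dx)=\rho(s|x)\,ds\,H(dx)$. We assume that $\int\min(s,1)\,d\nu<\infty$ and that, for every $x$,

$$\int_0^\infty\min(s,1)\rho(s|x)\,ds<\infty,\qquad\int_0^\infty\rho(s|x)\,ds=\infty .$$

With $\tilde\mu=\sum_is_i\delta_{x_i}$, the NRMI is $P=\tilde\mu/\tilde\mu(\mathbb X)$. It is *homogeneous* if $\rho(s|x)=\rho(s)$. In that case $\rho$ is its *Lévy density*, and $H=\mathbb EP$ is the prior guess. The Laplace exponent

$$\psi(u)=\int(1-e^{-us})\,\nu(ds,dx)$$

is increasing, concave and unbounded, with $\psi(0)=0$ and $\psi(u)=o(u)$ as $u\to\infty$.

Let $K_n$ be the number of distinct values, or clusters, among $X_1,\dots,X_n$. Under the model (1.1), $K_n$ is almost surely of order $\psi(n)$. To see this, let the observations arrive as a Poisson process with rate $\tilde\mu$, as in Pitman (2003). The arrival times of new values then form a Poisson process with mean function $\psi$, while the $n$th observation arrives at a time asymptotic to $n/\tilde\mu(\mathbb X)$. We therefore state growth conditions on the prior through $\psi$. From now on $K_n$ refers to the observed sample.

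### 2.2 Posterior of NRMIs

Let $Y_1,\dots,Y_{K_n}$ be the distinct observations and $n_1,\dots,n_{K_n}$ their multiplicities. Put

$$h_k(u,x)=\int_0^\infty\frac{(us)^k}{k!}e^{-us}\rho(s|x)\,ds,\qquad F_n(u)=e^{-\psi(u)}\prod_{j=1}^{K_n}h_{n_j}(u,Y_j),\qquad Z_n=\int_0^\infty F_n(u)\frac{du}u .$$

Let $G_k$ denote a gamma variable with shape $k$ and rate 1. In the homogeneous case we drop $x$, and

$$\sum_{k\ge1}h_k(u)=\psi(u),\qquad h_1(u)=u\psi'(u),\qquad h_k(u)=u^{-1}\,\mathbb E\rho(G_{k+1}/u).\tag{2.1}$$

In particular, $h_k\le h_1$ when $\rho$ is nonincreasing.

**Theorem 1** (James et al., 2009). *Let $U$ have density $F_n(u)/(uZ_n)$. Given $U=u$, let $\tilde\mu_u,J_1,\dots,J_{K_n}$ be independent, where $\tilde\mu_u$ is a completely random measure with intensity $e^{-us}\nu(ds,dx)$ and $J_j$ has density proportional to $s^{n_j}e^{-us}\rho(s|Y_j)$. The posterior law of $P$ is the law of the normalization of $\tilde\mu_U+\sum_jJ_j\delta_{Y_j}$.*

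As is customary, we always use this version of the posterior. We write $\Pi_n$ and $\mathbb E_n$ for probability and expectation in this representation. In the homogeneous case $Z_n$ is finite for every sample (Lemma 14). In the non-homogeneous case we assume that it is finite, since otherwise the formula defines no posterior.

## 3 Posterior consistency at discrete distributions

Let $X_1,X_2,\dots$ be iid from a discrete distribution $P_0$, and let $\mathbb P_n$ be the empirical measure. Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. We call the posterior *consistent* at $P_0$ if $\mathbb E_n\|P-P_0\|\to0$ almost surely. We call it *inconsistent* if $\liminf_n\Pi_n(P\in O)<1$ almost surely for some weak neighbourhood $O$ of $P_0$. Thus our positive results hold in total variation, and our negative results hold even in the weak topology.

The first lemma reduces the problem to the predictive probability of a new value,

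$$q_n=n^{-1}\,\mathbb E_n[U\psi'(U)].$$

This quantity plays the same role in Jang et al. (2010) and De Blasi et al. (2013).

**Lemma 2.** *(i) If every $\rho(\cdot|x)$ is nonincreasing, then for every sample*

$$\mathbb E_n\|P-\mathbb P_n\|\le q_n+3\sqrt{K_n/n}.$$

*(ii) If $P$ is homogeneous and $\limsup_nq_n\ge q$ almost surely for a constant $q>0$, then the posterior is inconsistent at $P_0$.*

Call $g:[e,\infty)\to[1,\infty)$ a *gauge* if $g(t)$ is nondecreasing and $g(t)/\log t$ is nonincreasing. The main examples are $g(t)=(\log t)^\gamma$ with $0\le\gamma\le1$. Every gauge satisfies $g(t)=O(\log t)$, and $g(\sqrt t)\ge g(t)/2$ for $t\ge e^2$.

**Assumption 3.** The Lévy density $\rho$ is nonincreasing, and for the gauge $g$,

$$\liminf_{u\to\infty}\frac{\psi(u)}{\log u\;g(\log u)}>0 .$$

The matching condition on $P_0$ concerns the mass of its small atoms. With $m(t)=P_0\{x:P_0\{x\}\le1/t\}$, it reads

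$$m(t)=o\big(g(t)/\log t\big)\qquad\text{as }t\to\infty.\tag{$C_g$}$$

For $g(t)=\log t$ it holds for every discrete $P_0$. For $g\equiv1$ we call it $(C_1)$. Finite entropy implies $(C_1)$, because $m(t)\log t\le\sum_{p\le1/t}p\log(1/p)$, where $p$ runs over the masses of the atoms.

**Theorem 4.** *Let $P$ be a homogeneous NRMI and let $P_0$ be discrete. The posterior is consistent at $P_0$ in each of the following cases.*

*(i) Assumption 3 and $(C_g)$ hold for the same gauge $g$.*

*(ii) $\rho$ is nonincreasing and $\liminf_{s\to0}s\rho(s)>0$.*

*(iii) $\liminf_{s\to0}\rho(s)>0$ and $(C_1)$ holds.*

Part (iii) needs neither monotonicity nor a growth rate for $\psi$, and it applies to every nonincreasing Lévy density. The next proposition restates $(C_g)$ in terms of the sample. Estimates of this kind are standard in occupancy theory (Karlin, 1967).

**Proposition 5.** *Almost surely, for all large $n$,*

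$$\tfrac12nm(n)-n^{2/3}\le K_n\le nm(\sqrt n)+2n^{2/3}.$$

*Hence $K_n/n\to0$, and $(C_g)$ is equivalent to $K_n=o(ng(n)/\log n)$ almost surely.*

*Proof.* We have $\mathbb EK_n=\sum_p\{1-(1-p)^n\}$. Each term is at most $\min(1,np)$, and is at least $np/2$ if $np\le1$. At most $\sqrt n$ atoms have mass above $n^{-1/2}$. Therefore $nm(n)/2\le\mathbb EK_n\le\sqrt n+nm(\sqrt n)$.

If changing one observation changes a statistic by at most $d$, then it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nd^2)}$ (McDiarmid, 1989). Take $d=1$ and $t=n^{2/3}$, and apply the Borel–Cantelli lemma. The last assertion follows from the monotonicity of $m$ and $g$. ∎

For non-homogeneous NRMIs a local condition at the atoms of $P_0$ suffices, with no uniformity in $x$.

**Theorem 6.** *Suppose that every $\rho(\cdot|x)$ is nonincreasing, and that at each atom $x$ of $P_0$*

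$$\limsup_{s\to0}\frac{\rho(s/2\,|x)}{\rho(s|x)}<\infty .$$

*Then the posterior is consistent at $P_0$.*

**Remark 7.** Let $\tau_k(u,x)=\int s^ke^{-us}\rho(s|x)\,ds$. Assumption 4 of Zhang and Hu (2022) implies that $u\tau_{k+1}/\tau_k$ is nondecreasing in $u$ and at most $k$. Fix $x$ and put $\ell(s)=s\rho(s|x)$.

The upper bound says that $u^k\tau_k(u,x)/\Gamma(k)=\mathbb E\ell(G_k/u)$ is nondecreasing in $u$. By the Post–Widder formula, $\mathbb E\ell(sG_k/k)\to\ell(s)$ for almost every $s$ (Widder, 1941, Chapter VII). So $\ell$ has a nonincreasing version.

Next, $-u\tau_1'/\tau_1=u\tau_2/\tau_1$ has a limit in $(0,1]$, so the Laplace transform $\tau_1$ of $\ell$ is regularly varying with negative index. Karamata's Tauberian theorem and the monotone density theorem (Bingham et al., 1987, Section 1.7) show that $\ell$ is regularly varying at 0. Thus Theorem 6 contains the discrete part of their consistency theorem.

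**Example 8.** The total mass $\tilde\mu(\mathbb X)$ of a homogeneous NRMI is self-decomposable when $s\rho(s)$ is nonincreasing. Theorem 4(ii) shows that every such NRMI is consistent at every discrete $P_0$, however irregular $\rho$ is. By Remark 7, in the homogeneous case the bounds $u\tau_{k+1}/\tau_k\le k$ are therefore sufficient on their own.

**Example 9.** Let $P_0$ have masses proportional to $1/(j\log^\beta j)$, $j\ge2$, where $\beta>1$. Then $m(t)\asymp(\log t)^{1-\beta}$. For $g(t)=(\log t)^\gamma$, condition $(C_g)$ holds exactly when $\beta+\gamma>2$.

## 4 Sharpness and total inconsistency

For each gauge, a single prior shows that $(C_g)$ cannot be weakened. Put $N_r=2^{4^r}$ and $\lambda_r=e^{3N_r}$ for $r\ge1$. Let $I$ be the set of integers $i\ge3$ that lie in none of the intervals $(N_r,5N_r)$. Define

$$\Lambda=\sum_{i\in I}g(i)\,\delta_{e^i}+\sum_{r\ge1}\big(N_r\,\delta_{\lambda_r}+N_r^2\,\delta_{N_r\lambda_r}\big),\qquad\rho_g(s)=\int\lambda e^{-\lambda s}\,\Lambda(d\lambda).\tag{4.1}$$

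**Theorem 10.** *For every gauge $g$, the function $\rho_g$ is a completely monotone Lévy density satisfying Assumption 3. For every $H$, its posterior is consistent at the discrete distributions that satisfy $(C_g)$, and inconsistent at all other discrete distributions.*

The reason for the threshold is as follows. A nonincreasing Lévy density is $O(s^{-2})$ at the origin. It can outweigh the likelihood of a frequent value, which is exponential in $n$, only at jumps of size $e^{-cn}$ or less. Moving the latent variable to that scale lowers $\log F_n$ by $\psi(e^{cn})$, whereas the rare values can raise it by at most about $K_n\log n$. Comparing these two quantities gives $(C_g)$.

The two ends of the scale of gauges give a sharp condition on the prior alone and a sharp condition on $P_0$ alone.

**Corollary 11.** *(i) If $\rho$ is nonincreasing and $\liminf_n\psi(n)/(\log n\log\log n)>0$, then the posterior is consistent at every discrete distribution.*

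*(ii) For every positive sequence $c_n=o(\log n\log\log n)$ there is a completely monotone Lévy density with $\psi(n)/c_n\to\infty$ whose posterior is inconsistent at some discrete distribution.*

*Proof.* Part (i) is Theorem 4(i) with $g=\log$. For (ii), put

$$\varepsilon(y)=\sup_{\log n\ge y}\Big(\frac{c_n}{\log n\log\log n}\Big)^{1/2},\qquad g(t)=1+\sup_{y\ge e}\varepsilon(y)\min(\log y,\log t).$$

Then $g$ is a gauge, $g(t)=o(\log t)$, and $\log n\,g(\log n)/c_n\to\infty$. Choose integers $t_i\uparrow\infty$ with $g(t_i)/\log t_i\le2^{-i}$. Let $P_0$ spread mass $2^{-i}$ evenly over $t_i$ new points for each $i\ge1$. Then $m(t_i)\ge2^{-i}$, so $(C_g)$ fails and Theorem 10 applies. ∎

**Corollary 12.** *All homogeneous NRMIs with a nonincreasing Lévy density are consistent at a discrete $P_0$ if and only if $K_n=o(n/\log n)$ almost surely.*

This follows from Theorem 4(iii), Proposition 5, and Theorem 10 with $g\equiv1$.

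The proof of Theorem 10 finds a positive error along a sparse sequence of sample sizes. Our last result answers the second half of question (ii).

**Theorem 13.** *There are a nonincreasing Lévy density $\rho$ and a discrete distribution $P_*$ with the following property. Let $0<\eta\le1$, let $Q$ be a finitely supported distribution sharing no atom with $P_*$, and let $P_0=(1-\eta)Q+\eta P_*$. For every $H$, almost surely,*

$$\mathbb E_n\Big|\int f\,dP-\int f\,dH\Big|\longrightarrow0\qquad\text{for all bounded measurable }f.$$

*In particular, the posterior converges weakly to the point mass at $H$.*

For $Q=\delta_{x_0}$ and $\eta=0.01$, about 99% of the observations equal $x_0$, yet the posterior mean of $P\{x_0\}$ tends to zero. By Theorem 4(iii), the same prior is consistent at every distribution of finite entropy.

## 5 Discussion

Discreteness of the prior does not ensure consistency for discrete data, even when the Lévy density is completely monotone. For a nonincreasing density, a doubling condition at the origin is sufficient, and so is a lower bound of order $1/s$. If only the growth of the number of clusters is known, the required order is $\log n\log\log n$. The Dirichlet process lies below this order and is covered by the first two conditions instead.

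The counterexamples superpose finite-activity components on widely separated scales. The latent variable $U$ selects among these scales, much as a hyperparameter selects among the components of a mixture prior. Independence of the increments therefore does not prevent the phenomenon found by Freedman and Diaconis (1983).

Our thresholds are exact for classes of priors and for the densities (4.1). They do not decide consistency for every individual pair $(\rho,P_0)$. We also leave open whether the conclusion of Theorem 13 can hold for a completely monotone density.

## 6 Supplementary Materials

Write $K=K_n$, and let $n_x$ be the multiplicity of $x$ in the sample. We work on the almost sure event on which Proposition 5 holds and $n_x/n\to P_0\{x\}$ for every atom $x$. On this event $\|\mathbb P_n-P_0\|\to0$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

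In the notation of Theorem 1, put

$$W=U\Big(\tilde\mu_U+\sum_jJ_j\delta_{Y_j}\Big),\qquad S=W(\mathbb X),\qquad W_0=U\tilde\mu_U(\mathbb X),$$

and let $W_x=UJ_j$ when $x=Y_j$. Then $P=W/S$. We use three facts throughout.

First, $\mathbb E_n[e^{-\lambda S}\mid U=u]=(1+\lambda)^{-n}F_n((1+\lambda)u)/F_n(u)$. Since $du/u$ is scale invariant, $S$ has the law of $G_n$. Consequently,

$$\sup_A|P(A)-W(A)/n|\le|1-S/n|,\qquad\mathbb E_n|1-S/n|\le n^{-1/2}.\tag{6.1}$$

Second, $\mathbb E_n[W_0\mid U]=U\psi'(U)\le\psi(U)$. In particular $q_n=\mathbb E_nW_0/n\le1$.

Third, given $U=u$, the law of $W_x$ is that of $G_{n_x+1}$ reweighted by $w\mapsto\rho(w/u\,|x)$. If this function is nonincreasing, $W_x$ is stochastically smaller than $G_{n_x+1}$.

### Proof of Lemma 2

(i) By (6.1), summing over observed values,

$$\|P-\mathbb P_n\|=\sup_A\{P(A)-\mathbb P_n(A)\}\le|1-S/n|+\frac{W_0}n+\frac1n\sum_x(W_x-n_x)^+ .$$

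Now $\mathbb E(G_{k+1}-k)^+\le\sqrt{k+2}\le\sqrt{3k}$ for $k\ge1$, and $\sum_x\sqrt{n_x}\le\sqrt{nK}$. Taking expectations proves (i).

(ii) Choose a finite set of $P_0$-mass greater than $1-q/2$, and an open set containing it of $H$-mass less than $1/4$. Let $D$ be the complement of this open set. Then $O=\{Q:Q(D)<q/2\}$ is a weak neighbourhood of $P_0$. By homogeneity and (6.1),

$$q/2+\Pi_n(P\notin O)\ge\mathbb E_nP(D)\ge q_nH(D)-n^{-1/2}.$$

Hence $\limsup_n\Pi_n(P\notin O)\ge q/4$. ∎

### Proofs of Theorems 4 and 6

We begin with bounds that hold for every sample.

**Lemma 14.** *Let $P$ be homogeneous. For every $R\ge0$,*

$$\int_{\{\psi\ge R\}}F_n(u)\frac{du}u\le e\,(4n)^Ke^{-R/2}.\tag{6.2}$$

*Suppose also that $\liminf_{s\to0}\rho(s)>0$. There is a constant $C$, depending only on $\rho$, such that with $B_n=C\{K\log n+\psi(n)\}$ and $n\ge2$,*

$$\Pi_n(\psi(U)\ge R)\le e^{B_n-R/2},\tag{6.3}$$

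$$\Pi_n\big(W_x<(1-\epsilon)n_x\big)\le e^{B_n-\epsilon^2n_x/2}\qquad(0<\epsilon<1,\ n_x\ge2).\tag{6.4}$$

*Proof.* For $k\ge2$,

$$\frac{w^ke^{-w}}{k!}=\frac wke^{-w/k}\cdot\frac{w^{k-1}e^{-(1-1/k)w}}{(k-1)!}\le\frac wke^{-w/k}\Big(1-\frac1k\Big)^{-(k-1)}\le e\,\frac wke^{-w/k}.$$

Thus $h_k(u)\le e\,h_1(u/k)$ for all $k\ge1$. If $0<a\le k$, then $\psi(u)\ge\psi(au/k)$, and $h_1(u)=u\psi'(u)$ gives

$$\int_0^\infty e^{-\psi(u)/4}h_k(au)\frac{du}u\le4e.\tag{6.5}$$

Bound all but one of the factors $h_{n_j}$ in $F_n$ by $\psi$, and use $\psi^{K-1}e^{-\psi/4}\le(4n)^{K-1}$. Then (6.5) with $a=1$ gives (6.2).

Suppose that $\rho\ge c_0>0$ on $(0,s_0]$, where $s_0\le1$, and let $\kappa=4/s_0$. Markov's inequality gives $\mathbb P(G_{k+1}\le4k)\ge1/2$. By (2.1), $h_k(u)\ge c_0/(2u)$ for $k\le n$ and $u\ge\kappa n$. Integrating over $[\kappa n,2\kappa n]$ yields

$$Z_n\ge(\log2)\,e^{-2\kappa\psi(n)}\Big(\frac{c_0}{4\kappa n}\Big)^K.$$

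So $e(4n)^K/Z_n\le e^{B_n}$, and (6.3) follows.

For (6.4), put $k=n_x$ and use $\mathbf 1\{us<(1-\epsilon)k\}\le e^{\epsilon(1-\epsilon)k-\epsilon us}$. The part of the integral $h_k(u)$ coming from $us<(1-\epsilon)k$ is then at most

$$e^{\epsilon(1-\epsilon)k}(1+\epsilon)^{-k}h_k((1+\epsilon)u)\le e^{-\epsilon^2k/2}h_k((1+\epsilon)u).$$

Bound the other $K-1$ factors as before, apply (6.5) with $a=1+\epsilon\le k$, and divide by $Z_n$. ∎

**Lemma 15.** *Let every $\rho(\cdot|x)$ be nonincreasing.*

*(i) Suppose that for each atom $x$ of $P_0$ and each $\epsilon\in(0,1)$ there is $\kappa$ such that*

$$\Pi_n\big(U>\kappa n,\ W_x<(1-\epsilon)n_x\big)\to0.$$

*Then $\mathbb E_n\|P-P_0\|\to0$.*

*(ii) Let $b\ge1$ be an integer, $k=n_x\ge4b$ and $s=4k/u$. Suppose that $\rho(s|x)>0$ and $\rho(t|x)\le A(s/t)^b\rho(s|x)$ for $0<t\le s$. Then*

$$\Pi_n\big(W_x<(1-\epsilon)k\mid U=u\big)\le2\cdot8^bA\,e^{-\epsilon^2k/4}.$$

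*Proof.* (i) Take a finite set $\mathcal F$ of atoms with $P_0(\mathcal F)>1-\epsilon$, and one $\kappa$ that works for all of them. We have $\mathbb E_n[W_0;U\le\kappa n]\le\psi(\kappa n)=o(n)$. On $\{U>\kappa n\}$, outside an event of vanishing probability,

$$W_0\le S-\sum_{x\in\mathcal F}W_x\le S-(1-\epsilon)^2n\le|S-n|+2\epsilon n.$$

On the exceptional event, $W_0\le n+|S-n|$. By (6.1), $\limsup_nq_n\le2\epsilon$. Thus $q_n\to0$, and Lemma 2(i) applies.

(ii) With $G=G_{k+1}$, the probability equals $\mathbb E[\rho(G/u\,|x);G<(1-\epsilon)k]/\mathbb E\rho(G/u\,|x)$. The denominator is at least $\rho(s|x)/2$, so the ratio is at most $2A\,\mathbb E[(4k/G)^b;G<(1-\epsilon)k]$. Apply the Cauchy–Schwarz inequality with

$$\mathbb E(4k/G)^{2b}=(4k)^{2b}\frac{(k-2b)!}{k!}\le8^{2b},\qquad\mathbb P(G<(1-\epsilon)k)\le e^{-\epsilon^2k/2}.\qquad∎$$

*Proof of Theorem 6.* Fix an atom $x$. There are $s_0>0$ and an integer $b\ge1$ such that $0<\rho(s/2\,|x)\le2^b\rho(s|x)$ for $s\le s_0$. Iteration and monotonicity give $\rho(t|x)\le2^b(s/t)^b\rho(s|x)$ for $t\le s\le s_0$. For $u>4n/s_0$, Lemma 15(ii) therefore applies with $A=2^b$. This verifies the hypothesis of Lemma 15(i). ∎

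*Proof of Theorem 4.* In case (iii), Proposition 5 gives $B_n=o(n)$. By (6.4) and (6.1), $\mathbb E_n(P_0\{x\}-P\{x\})^+\to0$ for every atom $x$. Since $\|P-P_0\|=\sum_x(P_0\{x\}-P\{x\})^+$, dominated convergence gives consistency.

In cases (i) and (ii), $\rho$ is nonincreasing, so

$$\psi(1/t)\ge\rho(t)\int_0^t(1-e^{-v/t})\,dv=t\rho(t)/e.$$

Fix an atom $x$ and a small $s_0\le1$ with $\rho(s_0)>0$. Let $u>4n/s_0$ and $s=4n_x/u\le s_0$. For $t\le s$, concavity gives $\psi(1/t)\le(s/t)\psi(1/s)\le(s/t)\psi(u)$. Hence Lemma 15(ii) applies with $b=2$ and $A=e\psi(u)/(s\rho(s))$, and

$$\Pi_n\big(W_x<(1-\epsilon)n_x\mid U=u\big)\le C\,\frac{\psi(u)}{s\rho(s)}\,e^{-\epsilon^2n_x/4}.\tag{6.6}$$

In case (ii), $s\rho(s)\ge c$. Also $\Pi_n(\psi(U)\ge n^2)\to0$ by (6.3), since $B_n=O(n\log n)$. On $\{\psi<n^2\}$ the bound (6.6) tends to zero uniformly.

In case (i), $s\rho(s)\ge\rho(s_0)/u$, so (6.6) is at most $Cu^2e^{-\epsilon^2n_x/4}$. This tends to zero uniformly for $u\le e^{\delta n}$, where $\delta=\epsilon^2P_0\{x\}/16$. Assumption 3 gives $\psi(e^{\delta n})\ge cng(n)$ for large $n$, while $B_n=o(ng(n))$ by Proposition 5. So $\Pi_n(U>e^{\delta n})\to0$ by (6.3).

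In both cases Lemma 15(i) completes the proof. ∎

### Proof of Theorem 10

The measure $\Lambda$ is infinite and $\int\lambda^{-1}\Lambda(d\lambda)<\infty$. So $\rho_g$ is a completely monotone Lévy density, and

$$\psi(u)=\int\frac u{u+\lambda}\,\Lambda(d\lambda),\qquad h_k(u)=\int\frac{\lambda u^k}{(u+\lambda)^{k+1}}\,\Lambda(d\lambda).$$

For large $y$, at most one interval $(N_r,5N_r)$ meets $[y/20,y]$, and the intersection has length at most $4y/5$. Thus $I$ contains at least $y/10$ integers of $[y/20,y]$, each with $g(i)\ge g(y)/2$. It follows that $\psi(e^y)\ge yg(y)/40$, which is Assumption 3. Theorem 4(i) gives consistency under $(C_g)$.

**Step 1: Choice of the sample sizes.** Suppose that $(C_g)$ fails. Then $P_0$ has infinitely many atoms, and for some $c_1>0$ we have $m(t)\ge20c_1g(t)/\log t$ for arbitrarily large $t$. Since $N_{r+1}=N_r^4$, infinitely many of the intervals $[N_r^2,N_r^8)$ contain such a $t$. Let $r\to\infty$ along these indices.

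Fix an integer $\ell\ge1$ with $c_1\ell^2/2\ge3+4\ell$, and put

$$N=N_r,\qquad n=\ell^2N,\qquad v=u/\lambda_r.$$

For large $r$ we have $n\le t$, so $m(n)\ge20c_1g(N)/(8\log N)$. Proposition 5 gives

$$K\log N\ge c_1\ell^2Ng(N),\qquad K=o(N).\tag{6.7}$$

Write $\Lambda=\Lambda_-+N\delta_{\lambda_r}+N^2\delta_{N\lambda_r}+\Lambda_+$, where $\Lambda_-$ is carried by $(0,e^N]$ and $\Lambda_+$ by $[e^{5N},\infty)$. The terms with index less than $r$ in the second sum of (4.1) have total mass at most $2\sqrt N$. Hence the total mass $A$ of $\Lambda_-$ is at most $2Ng(N)$. Moreover, $\int\lambda^{-1}d\Lambda_+=O(Ne^{-5N})$. So for $v\le N$, the measure $\Lambda_+$ contributes at most $e^{-N}$ to $\psi(u)$ and to each $h_k(u)$.

**Step 2: A lower bound for $Z_n$.** For $\ell\le v\le2\ell$,

$$\psi(u)\le A+N+Nv+1\le A+3\ell N+1,\qquad h_k(u)\ge\frac{Nv^k}{(1+v)^{k+1}}\ge\frac N{3\ell}e^{-k/\ell}.$$

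Since $\sum_jn_j/\ell=\ell N$, we obtain

$$\log Z_n\ge K\log N-A-4\ell N-o(N).\tag{6.8}$$

**Step 3: The range $u\le e^{2N}$.** Here $v\le e^{-N}$, and

$$h_k(u)\le h_1(u)\le g(N)\sum_{i\in\mathbb Z}e^{-|i-\log u|}+2\sqrt N+(2N+1)e^{-N}\le3\sqrt N.$$

As $\int_0^\infty e^{-\psi}h_1\,du/u=1$, this range contributes at most $(3\sqrt N)^K$ to $Z_n$. By (6.7) and (6.8),

$$\log\Pi_n(U\le e^{2N})\le-\tfrac12K\log N+A+4\ell N+o(N)\le-Ng(N)+o(N).$$

**Step 4: The range $e^{2N}\le u\le\delta\lambda_r$.** Choose $10\ell$ atoms of $P_0$, let $2p$ be the smallest of their masses, and put $\delta=e^{-1/p}$. For large $r$ each of these atoms has $n_x\ge pN$, so $\delta^{n_x}\le e^{-N}$. In the present range,

$$\psi(u)\ge A(1-e^{-N})\ge A-1,\qquad h_k(u)\le2N\delta^k+(A+1)e^{-N}\le2N\delta^k+e^{-N/2}.$$

Thus every factor $h_{n_j}$ is at most $3N$, and $10\ell$ of them are at most $3Ne^{-N/2}$. Therefore $F_n(u)\le e^{1-A}(3N)^Ke^{-5\ell N}$. The range has $du/u$-measure at most $N$. By (6.8), its posterior probability is at most $e^{-\ell N+o(N)}$.

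**Step 5: Conclusion.** If $v\ge N$, then $\psi(u)\ge N^2/2$. This range has vanishing probability by (6.3), since $B_n=O(N\log N)$. We have shown that $\Pi_n(\delta\le U/\lambda_r\le N)\to1$. For $\delta\le v\le N$,

$$h_1(u)\ge N^2\frac{Nv}{(N+v)^2}\ge\frac{\delta N}4.$$

Hence $\limsup_nq_n\ge\delta/(4\ell^2)$ almost surely, and Lemma 2(ii) applies. ∎

### Proof of Theorem 13

We build $\rho$ from the uniform densities $\chi_b=b^{-1}\mathbf 1_{(0,b]}$. Put

$$\phi_k(z)=\frac1z\int_0^z\frac{w^k}{k!}e^{-w}\,dw.$$

The density $\chi_b$ contributes $\phi_k(ub)$ to $h_k(u)$, and $1-\phi_0(ub)\le\min(1,ub/2)$ to $\psi(u)$. We have $\phi_k(z)\le\min(1,1/z)$ for $k\ge0$, and $\phi_k(z)\le(ez/k)^k$ for $k\ge1$. Also $\phi_k(z)\ge e^{-t}t^{k+1}/(z(k+1)!)$ for $0<t\le z$. Taking $t=\min(z,k+1)$, $t=z$ and $t=\min(z,1)$ gives, respectively,

$$\phi_k(z)\ge\frac1z\Big(\frac1e\min\Big\{1,\frac z{k+1}\Big\}\Big)^{k+1},\qquad\phi_k(z)\ge\frac{z^k}{e\,(k+1)!}\ \ (z\le1),\qquad\phi_1(z)\ge\frac{\min(z,1/z)}{2e}.\tag{6.9}$$

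**Step 1: The construction.** The notation of this proof is independent of (4.1). For $r\ge0$ let

$$L_r=\exp(2^r),\qquad N_r=e^{L_r},\qquad M_r=\lceil N_r/\sqrt{L_r}\,\rceil.$$

Choose disjoint sets $D_r\subset\mathbb X$ with $M_r$ points, $r\ge1$. Let $P_*$ spread mass $1/(r(r+1))$ evenly over $D_r$, and put $\eta_r=P_0(D_r)=\eta/(r(r+1))$. Define $\rho=\sum_{r\ge1}\rho_r$ recursively by

$$\rho_r=\chi_{s_r/r}+M_{r-1}\,\chi_{s_r/(rM_{r-1})}+N_r\,\chi_{s_r/N_r},\qquad s_1=1,\quad s_r=\frac{\exp(-N_{r+1}^2)}{\|\rho_1+\dots+\rho_{r-1}\|_\infty}\ \ (r\ge2).$$

Then $s_r\le s_{r-1}/4$, and $\rho_r$ vanishes beyond $s_r/r$. The function $\rho$ is nonincreasing, with $\int\rho=\infty$ and $\int s\rho(s)\,ds\le2$. The terms $\rho_i$ with $i\ge r$ together contribute at most $2us_r$ to $\psi(u)$. For large $r$, the terms with $i\le r$ have total mass at most $N_r+2N_{r-1}$.

Given a large $n$, define $r$ by $4^{-r}N_r\le n<4^{-r-1}N_{r+1}$. Write $L,N,M$ for $L_r,N_r,M_r$, and $N',M'$ for $N_{r+1},M_{r+1}$. Then

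$$\log L=2^r,\quad N\le4^rn,\quad\log n\ge L/2,\quad N_{r-1}=e^{\sqrt L}=n^{o(1)},\quad n\le N'=e^{L^2}\le LM'.$$

Call $n$ *early* if $n\le M'/L$, and *late* otherwise. For late $n$ we have $\log n\ge L^2-2\log L$. Set

$$(a_n,d_n)=\begin{cases}(nr,\ n2^r/r^2)&\text{if $n$ is early},\\(n2^r,\ nL)&\text{if $n$ is late}.\end{cases}$$

In both cases $a_n=o(d_n)$ and $nr\le a_n\le n2^r$.

**Step 2: Properties of the sample.** Put $y=n/M$ and $\bar k=\eta_ry$. For large $n$ we have $y\ge\bar k\ge L^{1/3}$. Consider

$$\Sigma_1=\sum_{x\in D_r}n_x\log^+\frac{n_x}y,\qquad\Sigma_2=\sum_{i>r}\sum_{x\in D_i}\Big\{(n_x-1)^+\log\frac{N'}n+n_x\log n_x\Big\},$$

and $V=\#\{x\in D_r:n_x\ge\bar k/2\}$.

We have $\mathbb E\Sigma_1\le\sum_{x\in D_r}\mathbb En_x^2/y\le M(1+y)\le2n$. Chebyshev's inequality gives $\mathbb EV\ge M(1-4/\bar k)$. Counting only the points of $D_{r+1}$ gives $\mathbb EK\ge\frac12\min(n\eta_{r+1},M')$.

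For $\Sigma_2$, put $\theta=n/M'\le L$. An atom $x$ in this sum has mass $p$ with $np\le\theta$. Hence $\mathbb E(n_x-1)^+\le np\min(1,\theta)$. By size-biasing and Jensen's inequality, $\mathbb E[n_x\log n_x]\le np\log(1+\theta)$. Therefore

$$\mathbb E\Sigma_2\le n\{\min(1,\theta)\log(L/\theta)+\log(1+\theta)\}.$$

This is at most $2n$ for early $n$, where $\theta\le1/L$, and at most $4n\log L$ for late $n$.

Changing one observation changes each of $\Sigma_1,\Sigma_2,V,K$ by $O(L^2)=O(\log^2n)$. By McDiarmid's inequality and the Borel–Cantelli lemma, almost surely all four are eventually within $n^{2/3}$ of their means. So, for all large $n$,

$$\Sigma_1+\Sigma_2\le Ca_n,\qquad K-1\ge\begin{cases}cn/r^2&(n\text{ early}),\\cn/L&(n\text{ late}),\end{cases}\qquad V-1\ge\frac M2\ \text{ if }n<NL^{1/8}.\tag{6.10}$$

We fix a sample sequence with these properties.

**Step 3: A lower bound for $Z_n$.** Let $n/2\le us_{r+1}\le n$. Then $\psi(u)\le N+3n$. For an observed value $x$ with $n_x=k$, we bound $h_k(u)$ from below by one of the three terms of $\rho_{r+1}$, using (6.9) and $k+1\le2k\le2n$.

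If $x$ is an atom of $Q$, or $x\in D_i$ with $i<r$, use the first term. Its argument $z$ lies in $[n/(4r),n]$, so

$$\log(h_k/n)\ge-2\log n-2k\log(8er).$$

There are only $O(N_{r-1})=n^{o(1)}$ such points.

If $x\in D_r$, use the second term. Now $z\in[y/(4r),y]$, so

$$\log(h_k/n)\ge-2\log y-2k\log(8er)-2k\log^+(k/y).$$

There are at most $M$ such points, and $M\log y\le n$.

If $x\in D_i$ with $i>r$, use the third term. Now $z\in[n/(2N'),1]$ and $(k+1)!\le(2k)^k$, so

$$\log(h_k/n)\ge-3k-(k-1)\log(N'/n)-k\log k.$$

Summing over $x$, using (6.10) and integrating over $u$, we obtain

$$Z_n\ge n^K\exp(-N-Ca_n).\tag{6.11}$$

**Step 4: The location of $U$.** We show that, with posterior probability tending to one,

$$1\le Us_i\le2en\sqrt r\qquad\text{for }i=r\text{ or }i=r+1.\tag{6.12}$$

Since $\mathbb E_nh_1(U)=nq_n\le n$, Markov's inequality lets us restrict attention to those $u$ with $h_1(u)\le n\sqrt r$. If such a $u$ satisfies $1\le us_i\le N_i$, then (6.9) gives $h_1(u)\ge us_i/(2e)$, and so $us_i\le2en\sqrt r$. It remains to exclude three ranges:

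$$\mathcal U_0=\{us_{r+1}>N'\},\qquad\mathcal U_1=\{us_r<1\},\qquad\mathcal U_2=\{us_r>N,\ us_{r+1}<1,\ h_1(u)\le n\sqrt r\}.$$

On $\mathcal U_0$ we have $\psi(u)\ge N'(1-\phi_0(1))=N'/e$. By (6.2) and (6.11),

$$\Pi_n(U\in\mathcal U_0)\le\exp\{N+Ca_n-N'/(2e)\}.$$

This tends to zero, because $N=o(N')$ and $a_n\le2^{-r}N'$.

Now let $us_{r+1}\le1$, and put $z=us_r/N$. Then $\psi(u)\le2N$ and

$$h_k(u)\le N\phi_k(z)+2N_{r-1}+2\le N\{\phi_k(z)+e^{-L/2}\}\le2N.\tag{6.13}$$

Let $\Delta(u)=\sum_{j=2}^K\log(h_{n_j}(u)/n)$. The factor left out of this sum satisfies

$$\int_0^{1/s_{r+1}}h_{n_1}(u)\frac{du}u\le\psi(1/s_{r+1})\le2\cdot4^rn.$$

Hence (6.11) gives

$$\Pi_n(U\in\mathcal U_l)\le\exp\Big\{N+Ca_n+\sup_{\mathcal U_l}(\Delta-\psi)\Big\},\qquad l=1,2.\tag{6.14}$$

On $\mathcal U_1$ we have $h_k\le\psi\le2N_{r-1}+2\le\sqrt n$. By (6.10), $\Delta\le-\frac12(K-1)\log n\le-cnL/r^2$, for both early and late $n$. Since $N+Ca_n=O(4^rn)$, the bound (6.14) tends to zero.

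On $\mathcal U_2$ we have $z>1$ and $N/(2ez)\le h_1(u)\le n\sqrt r$. Therefore

$$\psi(u)\ge N(1-1/z)\ge N-2ea_n.$$

As $a_n=o(d_n)$, it suffices to prove that $\Delta\le-cd_n$ on $\mathcal U_2$. There are three cases.

(a) *$n$ is late.* By (6.13), $h_k/n\le2N/n\le e^{-L^2/2}$. Then (6.10) gives $\Delta\le-cnL$.

(b) *$n$ is early, and either $n\ge NL^{1/8}$ or $z\ge L^{1/4}$.* Since $N/n\le4^r\le L^{1/8}$, either alternative gives $h_k/n\le2L^{-1/8}$ in (6.13). Then (6.10) gives $\Delta\le-cn2^r/r^2$.

(c) *$n$ is early, $n<NL^{1/8}$ and $z<L^{1/4}$.* Now $L^{1/3}\le\bar k\le L^{5/8}$. For $k\ge\bar k/2$,

$$\phi_k(z)\le(2eL^{-1/12})^{\bar k/2}\le L^{-\bar k/30},\qquad e^{-L/2}\le L^{-\bar k/30}.$$

By (6.10) and (6.13), at least $M/2$ of the factors in $\Delta$ satisfy $h_{n_j}\le2NL^{-\bar k/30}$, and all of them are at most $2N$. Since $M\bar k=\eta_rn$,

$$\Delta\le n\log(2\cdot4^r)-\frac{\eta_rn}{60}\log L\le-cn2^r/r^2.$$

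This proves (6.12).

**Step 5: The limit of the posterior.** Condition on a value $U=u$ satisfying (6.12). Since $n\le N_{i+1}$, the choice of $s_i$ gives $\rho\le e^{-n^2}/s_i$ on $(s_i/i,\infty)$. Hence

$$\int_{s_i/i}^\infty\frac{(us)^k}{k!}e^{-us}\rho(s)\,ds\le\frac{e^{-n^2}}{us_i}\qquad(k\ge0).$$

For $k=0$ this bounds the expected number of jumps of $\tilde\mu_u$ above $s_i/i$. For $k=n_j$ it bounds $h_k(u)\,\Pi_n(J_j>s_i/i\mid U=u)$, while (6.9) gives

$$h_k(u)\ge\phi_k(us_i/i)\ge(us_i)^{-1}\{ei(n+1)\}^{-(n+1)}.$$

So the probability that some $J_j$, or some jump of $\tilde\mu_u$, exceeds $s_i/i$ is at most $e^{-n^2}[1+n\{ei(n+1)\}^{n+1}]$, which tends to zero.

Because $H$ is non-atomic, distinct jumps sit at distinct points. With posterior probability tending to one, the largest atom $w^*$ of $P$ therefore satisfies

$$w^*\le\frac{Us_i}{iS}\le\frac{2en}{\sqrt r\,S}.$$

Since $S/n\to1$ in posterior probability and $w^*\le1$, it follows that $\mathbb E_nw^*\to0$.

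For a finite set $\mathcal F$, the bound $\mathbb E_nW_x\le n_x+1\le2n_x$ and (6.1) give

$$\mathbb E_nP\{Y_1,\dots,Y_K\}\le|\mathcal F|\,\mathbb E_nw^*+2\,\mathbb P_n(\mathcal F^c)+n^{-1/2}.$$

Let $n\to\infty$, and then let $\mathcal F$ increase to the set of atoms of $P_0$. This shows that $\mathbb E_nP\{Y_1,\dots,Y_K\}\to0$.

The remaining atoms of $P$ have iid locations with law $H$, independent of all the masses, and the sum of their squared masses is at most $w^*$. For bounded measurable $f$ we conclude that

$$\mathbb E_n\Big|\int f\,dP-\int f\,dH\Big|\le\|f\|_\infty\Big\{2\,\mathbb E_nP\{Y_1,\dots,Y_K\}+\sqrt{\mathbb E_nw^*}\Big\}\longrightarrow0.\qquad∎$$
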